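# Minimal Null Sets in the Change of Variables Formula with Applications to Gaussian Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\mathcal L$-diffeomorphism becomes a diffeomorphism once one closed null set is deleted from its base and another from its target. Such maps are valid normalizing flows, and they can change topology. We ask how small the two null sets can be. Consider a smooth positive density on any connected open set $X\subseteq\mathbb R^n$, and let $\pi_m(X)$ be the first non-trivial homotopy group. For $a,b\ge2$, we prove that the density is induced from a Gaussian with null sets of Hausdorff dimensions at most $a$ and $b$ if and only if $a\ge n-m-1$ or $b\ge n-m$. We also give an exact criterion for arbitrary base domains. Below dimension two no topological criterion exists: an exotic sphere yields two homeomorphic targets with different answers.

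## 1. Introduction

A normalizing flow $f:Z\to X$ turns a base density $p_Z$ into a model density by means of the *Change of Variables Formula (CVF)*
$$p_f(x)=p_Z(f^{-1}(x))\,|\det J_{f^{-1}}(x)|.\tag{1}$$
Classically $f$ is a diffeomorphism, so a Gaussian base cannot produce a target domain with holes. Approximation has a price as well: if the supports are not homeomorphic, the bi-Lipschitz constants of approximating flows diverge (Cornish et al., 2020).

Koenen et al. (2021) proved (1) for *$\mathcal L$-diffeomorphisms*, which restrict to diffeomorphisms $Z\setminus N_Z\to X\setminus N_X$ for closed null sets $N_Z,N_X$. Their aim was to admit non-smooth activations, but the definition also lets a flow change topology. For instance, quadratic optimal transport maps between bounded open sets are of this kind when the densities are Hölder continuous and bounded away from zero and infinity (Figalli & Kim, 2010; see also De Philippis & Figalli, 2015). These results do not say how much *must* be deleted. A null set may be a single point, or it may be a hypersurface along which the flow tears the space apart.

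We measure the two sets by their Hausdorff dimensions. The smallest attainable dimension is always an integer and does not depend on the densities. From dimension two upwards, we characterize all attainable pairs of dimensions, without any assumption on the boundaries of the domains or on the finiteness of their topology. For a Gaussian base, only the dimension of the lowest-dimensional hole in the target matters. The number of holes and the way they are knotted play no role. Finally, we show that the threshold two is sharp, and that optimal flows may need both null sets.

## 2. Background on Null Sets and Connectivity

A *domain* is a non-empty connected open subset of $\mathbb R^n$, and *smooth* means $C^\infty$. We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

**Assumption 1.** Throughout, $n\ge3$, the sets $Z,X\subseteq\mathbb R^n$ are domains, and $p_Z,p_X$ are smooth, strictly positive probability densities on them.

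A continuous map is *$r$-connected* if it induces bijections on the homotopy groups $\pi_j$ for $j<r$ and a surjection on $\pi_r$. For an inclusion $U\subseteq V$, this means that every map $(D^j,\partial D^j)\to(V,U)$ with $j\le r$ can be deformed, as a map of pairs, into $U$.

The *Postnikov section* $P_kX$ is obtained from $X$ by attaching cells that kill all $\pi_j$ with $j>k$. The map $X\to P_kX$ is $(k+1)$-connected, and every $(k+1)$-connected map of domains induces a homotopy equivalence of these sections.

Size and connectivity are linked by a standard general position fact (see Appendix A for the proof):

**Lemma 2.** *Let $M\subseteq\mathbb R^n$ be open, let $N\subset M$ be relatively closed, and let $0\le r\le n$ be an integer. If $\mathcal H^{n-r}(N)=0$, then the inclusion $M\setminus N\to M$ is $r$-connected.*

## 3. Size of the Exceptional Sets

Deleting a set from one side only is a classical subject. A closed connected $n$-manifold is an open cell together with a set of dimension at most $n-1$ (Doyle & Hocking, 1962). For highly connected compact smooth manifolds, handle cancellation lowers this dimension (Smale, 1962; Wall, 1971). Väisälä (1979) relates the general position properties of a compact set to the least Hausdorff dimension of its images under ambient homeomorphisms.

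Our constructions borrow the back-and-forth method familiar from non-compact surfaces (Richards, 1963) and complement theorems (Chapman, 1972), and combine it with the engulfing theorem of Stallings (1962). Theorem 6 is in the spirit of the stable classifications of Mazur (1961) and Kreck (1999), where manifolds are enlarged rather than cut down. To our knowledge, the two-sided minimization below has not been considered before.

### 3.1. Type of an $\mathcal L$-Diffeomorphism

**Definition 3 (Type).** Relatively closed null sets $N_Z\subset Z$ and $N_X\subset X$ are *exceptional sets* of $f:Z\to X$ if $f$ restricts to a $C^1$-diffeomorphism $Z\setminus N_Z\to X\setminus N_X$. For $a,b\in[0,n)$, the map has *type $(a,b)$* if it has exceptional sets with $\dim N_Z\le a$ and $\dim N_X\le b$. We put
$$\delta(Z,X):=\inf\{a\mid \text{some } f:Z\to X \text{ has type }(a,a)\}.$$

By Lemma 3 of Koenen et al. (2021), the maps that have exceptional sets are exactly the $\mathcal L$-diffeomorphisms. The values of $f$ on $N_Z$ are irrelevant.

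**Examples.**

1. A diffeomorphism has type $(0,0)$.
2. An invertible planar flow with ReLU activation has type $(n-1,n-1)$.
3. For $1\le m\le n-1$, write $\mathbb R^n=\mathbb R^{m+1}\times\mathbb R^{n-m-1}$. The residual map $(y,z)\mapsto(y+y/\|y\|,\,z)$ from $\mathbb R^n$ to $\{\|y\|>1\}$ has type $(n-m-1,0)$. It opens a hole that is surrounded by an $m$-sphere.

Our first result shows that fractional dimensions give no advantage and that the densities impose no further constraint (see Appendix A for the proof):

**Theorem 4 (Integrality).** *Let $a,b\in\{0,\dots,n-1\}$. Suppose some $\mathcal L$-diffeomorphism $Z\to X$ has exceptional sets with $\mathcal H^{a+1}(N_Z)=\mathcal H^{b+1}(N_X)=0$. Then there is an $\mathcal L$-diffeomorphism $f:Z\to X$ of type $(a,b)$ that is smooth off its exceptional set and satisfies $p_f=p_X$. In particular, $\delta(Z,X)$ is an integer and is attained.*

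### 3.2. Classification by Common Subdomains

By Lemma 2, the set $Z\setminus N_Z$ sits in both $Z$ and $X$ in a highly connected way. Conversely, any domain with this property suffices, however little of $Z$ and $X$ it fills (see Appendix A for the proof):

**Theorem 5 (Classification).** *Let $a,b\in\{2,\dots,n-1\}$. There is an $\mathcal L$-diffeomorphism $Z\to X$ of type $(a,b)$ if and only if some domain $W\subseteq\mathbb R^n$ has an $(n-1-a)$-connected smooth embedding into $Z$ and an $(n-1-b)$-connected smooth embedding into $X$.*

### 3.3. Invariance under Homotopy

For exceptional sets of dimension at least $\lfloor n/2\rfloor$, the embeddings can be eliminated from the criterion (see Appendix A for the proof):

**Theorem 6 (Homotopy criterion).** *Let $q\ge1$ be an integer with $2q<n$. Then*
$$\delta(Z,X)\le n-1-q\quad\Longleftrightarrow\quad P_{q-1}Z\simeq P_{q-1}X.$$

The case $q=1$ gives $\delta(Z,X)\le n-2$ for all domains, so a cut along a hypersurface is never needed. For $n\ge5$, the case $q=2$ says that $\delta(Z,X)\le n-3$ exactly when the fundamental groups are isomorphic.

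Homotopy equivalent domains satisfy $\delta(Z,X)\le\lfloor n/2\rfloor$. Equality occurs for every $n\ge4$ (Example A.6), so the condition $2q<n$ cannot be weakened.

## 4. Flows with a Gaussian Base

In this section, $Z=\mathbb R^n$ and $p_Z$ is the standard Gaussian density. Let $m$ be the least $j\ge1$ with $\pi_j(X)\ne0$, and put $m=\infty$ if $X$ is contractible. If $m$ is finite, then $m\le n-1$ by the Hurewicz theorem.

### 4.1. Arbitrary Targets

The holes of $X$ can either be opened from a set in the base or be cut through in the target. The second option costs one dimension more, and mixing the two does not help (see Appendix B for the proof):

**Theorem 7.** *Let $a,b\in[2,n)$. There is an $\mathcal L$-diffeomorphism $f:\mathbb R^n\to X$ of type $(a,b)$ with $p_f=p_X$ if and only if*
$$a\ge n-m-1\qquad\text{or}\qquad b\ge n-m.$$
*Moreover, if $m<\infty$, then the exceptional sets of every $\mathcal L$-diffeomorphism $\mathbb R^n\to X$ satisfy*
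$$\mathcal H^{n-m-1}(N_Z)>0\qquad\text{or}\qquad\mathcal H^{n-m}(N_X)>0.\tag{2}$$
*In particular, $\delta(\mathbb R^n,X)=n-m-1$ if $m\le n-3$, and $\delta(\mathbb R^n,X)\le2$ otherwise.*

Table 1 lists some consequences.

*Table 1. Least dimension of the exceptional sets for a Gaussian base.*

| Target $X\subseteq\mathbb R^n$, $n\ge6$ | $m$ | $\delta(\mathbb R^n,X)$ |
|---|---|---|
| Tubular neighborhood of a torus or of $SO(3)$ | $1$ | $n-2$ |
| Configurations of $n/3$ disjoint labelled unit balls in $\mathbb R^3$ | $2$ | $n-3$ |
| Tubular neighborhood of $SU(k)$, $k\ge2$ | $3$ | $n-4$ |
| Tubular neighborhood of $S^k$, $1\le k\le n-3$ | $k$ | $n-k-1$ |

For a disconnected open target, the formula holds with $m=0$. Indeed, Lemma 2 forces $\mathcal H^{n-1}(N_Z)>0$. Conversely, one can cut $\mathbb R^n$ into parallel slabs whose masses match those of the components, and apply Theorems 4 and 6 to each slab.

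### 4.2. Targets with Smooth Boundary

The sets in Theorem 7 come from an infinite construction and may be fractal. For regular targets, a finite construction based on classical handle cancellation is available (see Appendix B for the proof):

**Theorem 8.** *Let $X$ be the interior of a compact smooth $n$-dimensional submanifold of $\mathbb R^n$, and let $m\le n-4$. Then there is an $\mathcal L$-diffeomorphism $f:\mathbb R^n\to X$ with $p_f=p_X$ such that $N_Z$ and $N_X$ are finite unions of smooth submanifolds of dimensions at most $n-m-1$ and $2$, respectively.*

### 4.3. Exceptional Sets below Dimension Two

Below dimension two, new obstructions appear (see Appendix B for the proof):

**Theorem 9.**

1. *For $k\ge1$ and $n\ge4k+1$, there is a contractible domain $X\subset\mathbb R^n$ for which $\dim N_X<2$ forces $\dim N_Z\ge2k$. In particular, $\delta(\mathbb R^n,X)=2$.*
2. *For $n\ge9$, there is a domain $X\subset\mathbb R^n$ with $\delta(\mathbb R^n,X)=2$ such that every optimal pair of exceptional sets has $\dim N_Z=\dim N_X=2$.*
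3. *There are homeomorphic domains $X_0,X_1\subset\mathbb R^9$ with $\delta(\mathbb R^9,X_0)=1$ and $\delta(\mathbb R^9,X_1)=2$.*

Thus deleting a two-dimensional set from the target can save almost $n/2$ dimensions in the base. By the third statement, no description of $\delta$ in terms of the topology of $X$ alone can cover all cases.

## 5. Conclusion

We have determined which exceptional sets, measured by dimensions from two upwards, allow a flow to pass exactly from one domain to another. For a Gaussian base, the optimum is $n-m-1$ whenever this number is at least two. In the remaining cases it is $0$, $1$ or $2$ and can depend on the smooth structure of the target. We have not classified these cases.

Our flows are existence results and come without bounds on their Jacobians near the exceptional sets. It remains open how slowly the Jacobians can grow there, and whether layers like the third example of Section 3.1 can realize the optimum in a trainable architecture.

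## A. Size of the Exceptional Sets

We use elementary Morse theory (Milnor, 1965) and the standard approximation theorems (Hirsch, 1976). In particular, $C^1$-diffeomorphic open sets are smoothly diffeomorphic, so all diffeomorphisms below are taken to be smooth. We also use the following results.

**(R1)** (Stallings, 1962; Rushing, 1973, Ch. 4.) Let $M$ be a PL $n$-manifold without boundary, and let $U\subseteq M$ be open with $r$-connected inclusion, where $r\le n-3$. Let $P$ be a closed subpolyhedron of dimension at most $r$ with $P\setminus U$ compact. Then a compactly supported isotopy leads from the identity to a homeomorphism $g$ with $P\subset g(U)$.

**(R2)** (Müller, 2014, Thm. 1 and Sec. 5.) On a smooth manifold of dimension at least five, a homeomorphism that is isotopic to the identity with compact support is a uniform limit of compactly supported diffeomorphisms.

**(R3)** (Greene & Shiohama, 1979.) On a connected oriented manifold without boundary, two positive smooth volume forms with the same finite total volume are related by a diffeomorphism.

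**Proof of Lemma 2.** Let $g:D^j\to\mathbb R^n$ be smooth with $j\le r$. Since $\mathcal H^{n-j}(N)=0$, we have $\mathcal H^n(N\times D^j)=0$. The image of this product under the Lipschitz map $(y,x)\mapsto y-g(x)$ is therefore a null set. Hence
$$(g(D^j)+v)\cap N=\emptyset\quad\text{for almost every }v\in\mathbb R^n.\tag{3}$$
Given a map $(D^j,\partial D^j)\to(M,M\setminus N)$, we smooth it and translate it by a sufficiently small such $v$. ∎

### A.1. Handlebodies

A *body* is a compact smooth $n$-dimensional submanifold with boundary, possibly empty or disconnected. A body $C'$ is an *extension of $C$ of index at most $r$* if $C\subset\operatorname{int}C'$ and the cobordism $C'\setminus\operatorname{int}C$ from $\partial C$ to $\partial C'$ has a Morse function $\mu$ with at most one critical point, whose index $j$ is at most $r$.

The *core* $\Delta$ consists of the points whose ascending gradient line converges to the critical point. It is a smooth $j$-disc attached transversally to $C$ along $\partial\Delta$, or it is empty if there is no critical point. The body $C'$ deformation retracts onto $C\cup\Delta$.

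An *$r$-handlebody* is obtained from $\emptyset$ by finitely many extensions of index at most $r$. Reversing the Morse functions shows that, for an $r$-handlebody $C$ in a manifold $M$,
$$\partial C\to C\quad\text{and}\quad M\setminus C\to M\quad\text{are }(n-r-1)\text{-connected}.\tag{4}$$

In the next two lemmas, $M\subseteq\mathbb R^n$ is open.

**Lemma A.1 (Shrinking).** *Let $C'\subset M$ be an extension of $C$ with core $\Delta$. There is a smooth flow $\kappa_t$ on $M$ that fixes $C$ pointwise, preserves $C\cup\Delta$, and moves $C'$ into any given neighborhood of $C\cup\Delta$ for large $t$.*

*Proof.* Multiply $-\nabla\mu$ by a smooth function that vanishes on $C$ and is positive on $C'\setminus C$. Extend the result to a compactly supported vector field on $M$ that is zero on $C$. Its flow preserves $C\cup\Delta$, and the compact sets $\kappa_t(C')$ decrease with $t$. Every point of $C'\setminus(C\cup\Delta)$ leaves $C'$ in finite backward time. Thus these sets have intersection $C\cup\Delta$, and the claim follows by compactness. ∎

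Let $\mathcal H^\sigma_\infty(E)$ denote the infimum of $\sum_i(\operatorname{diam}E_i)^\sigma$ over all countable covers of $E$.

**Lemma A.2 (Growing).** *Let $C\subset M$ be a body and $K\subset M$ compact. Let $0\le r\le n-1$, $\sigma>n-1-r$ and $\varepsilon>0$. Then a non-empty finite sequence of extensions of index at most $r$ leads from $C$ to a body $C'\subset M$ with $\mathcal H^\sigma_\infty(K\setminus C')<\varepsilon$.*

*Proof.* Choose a body $Q\subset M$ with $C\cup K\subset\operatorname{int}Q$. On the cobordism $Q\setminus\operatorname{int}C$, choose a Morse function $\mu$ with values in $[0,1]$ whose critical values are distinct and ordered by index. Let $c\in(0,1)$ be a regular value separating the indices at most $r$ from the others. Then $C_0:=C\cup\{\mu\le c\}$ arises from $C$ by extensions of index at most $r$.

Choose $\eta>0$ such that $(\eta,1-\eta)$ contains $c$ and all critical values, and such that $\mu<1-\eta$ on $K\setminus C$. Let $\kappa_t$ be the flow of $\chi(\mu)\nabla\mu$, extended by zero, where $\chi\ge0$ is smooth and positive exactly on $(\eta,1-\eta)$.

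The backward orbit of a point of $K$ either meets $\operatorname{int}C_0$ or converges to a critical point of index greater than $r$. Points of the second kind lie in a finite union $S$ of unstable manifolds of dimension at most $n-1-r$. Hence there is an open set $O\supseteq S$ with $\mathcal H^\sigma_\infty(O)<\varepsilon$.

The increasing open sets $\kappa_t(\operatorname{int}C_0)$ cover the compact set $K\setminus O$. Since $\kappa_t$ fixes $C$, we can take $C'=\kappa_t(C_0)$ for large $t$. ∎

**Lemma A.3 (Back and forth).** *Let $0\le r,s\le n-1$. Let $\mathcal F$ be a family of diffeomorphisms $\phi:C\to D$ between bodies $C\subset Z$ and $D\subset X$ that contains the empty map. Suppose that, for each such $\phi$,*

- *every extension $C'\subset Z$ of $C$ of index at most $r$ is the domain of a member of $\mathcal F$ extending $\phi$;*
- *every extension $D'\subset X$ of $D$ of index at most $s$ is the image of a member of $\mathcal F$ extending $\phi$.*

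*Then there is an $\mathcal L$-diffeomorphism $Z\to X$ of type $(n-1-r,\,n-1-s)$.*

*Proof.* Choose increasing compact exhaustions $(K_i)$ of $Z$ and $(L_i)$ of $X$. Starting with the empty map, apply Lemma A.2 alternately in $Z$ and in $X$, and extend the map each time by hypothesis. This gives successive extensions $\phi_i:C_i\to D_i$ with $C_i\subset\operatorname{int}C_{i+1}$, $D_i\subset\operatorname{int}D_{i+1}$ and
$$\mathcal H_\infty^{\,n-1-r+1/i}(K_i\setminus C_i)<2^{-i},\qquad \mathcal H_\infty^{\,n-1-s+1/i}(L_i\setminus D_i)<2^{-i}.$$
The union of the $\phi_i$ is a diffeomorphism between the open sets $\bigcup C_i$ and $\bigcup D_i$. Let $N_Z$ and $N_X$ be their complements.

The covers behind these estimates consist of sets of diameter less than one. For fixed $l$ and $\sigma>n-1-r$, it follows that $\mathcal H^\sigma_\infty(K_l\cap N_Z)<2^{-i}$ for all large $i$. Thus $\dim N_Z\le n-1-r$, and likewise $\dim N_X\le n-1-s$. ∎

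### A.2. Common Subdomains

**Lemma A.4 (Absorption).** *Let $U\subseteq V\subseteq\mathbb R^n$ be open, let $C\subset U$ be a body, and let $C'\subset V$ be an extension of $C$ of index at most $r$. Assume one of the following:*

*(a) $\mathcal H^{n-r}(V\setminus U)=0$.*

*(b) $n\ge5$, $r\le n-3$, the sets $U,V$ are domains with $r$-connected inclusion, and $C$ is an $(n-3)$-handlebody.*

*Then some diffeomorphism $h$ of $V$ fixes $C$ pointwise and satisfies $h(C')\subset U$.*

*Proof.* It suffices to find a diffeomorphism $h_1$ that fixes $C$ pointwise and moves the core $\Delta$ into $U$. Then $h=h_1\circ\kappa_t$ works, by Lemma A.1 applied to the neighborhood $h_1^{-1}(U)$.

(a) Choose a smooth function $\chi$ with compact support in $V\setminus C$ that equals one near $\Delta\setminus U$. For small $v$, the map $h_1(x)=x+\chi(x)v$ is a diffeomorphism of $V$. It keeps the points of $\Delta$ with $\chi\neq1$ inside $U$, because they lie in a compact subset of $U$. By (3), for almost every such $v$ it moves the other points of $\Delta$ into $U$ as well.

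(b) We first show that $U\setminus C\to V\setminus C$ is $r$-connected. By (4), deleting $C$ affects neither the connectedness nor the fundamental groups of $U$ and $V$. This settles $r\le1$.

For $r\ge2$, the inclusions identify all four fundamental groups. Denote preimages in the universal cover of $V$ by a tilde. The four preimages are simply connected, and excision gives
$$H_j(\tilde V\setminus\tilde C,\tilde U\setminus\tilde C)\cong H_j(\tilde V,\tilde U)=0\qquad(j\le r).$$
The relative Hurewicz theorem yields the claimed connectivity.

Next, $P:=\Delta\setminus C$ is a properly embedded smooth submanifold of $V\setminus C$ of dimension at most $r$. It is a subpolyhedron for a suitable smooth triangulation (Munkres, 1966, §10), and $P\setminus U=\Delta\setminus U$ is compact. Apply (R1) in $V\setminus C$ and extend the resulting homeomorphism $g$ by the identity on $C$. Then $g^{-1}(\Delta)\subset U$.

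Since $\Delta$ is compact, this inclusion persists under uniformly small perturbations. By (R2), we may therefore replace $g^{-1}$ by a diffeomorphism $h_1$ with compact support in $V\setminus C$. ∎

**Lemma A.5.** *Let $W\subseteq\mathbb R^n$ be open, let $e_Z:W\to Z$ and $e_X:W\to X$ be smooth embeddings, and let $0\le r,s\le n-1$. Assume one of the following:*

*(a) $\mathcal H^{n-r}(Z\setminus e_Z(W))=\mathcal H^{n-s}(X\setminus e_X(W))=0$.*

*(b) $n\ge5$, $r,s\le n-3$, $W$ is a domain, $e_Z$ is $r$-connected, and $e_X$ is $s$-connected.*

*Then there is an $\mathcal L$-diffeomorphism $Z\to X$ of type $(n-1-r,\,n-1-s)$.*

*Proof.* Let $\mathcal F$ consist of all maps
$$g_Xe_X\,(g_Ze_Z)^{-1}:\ g_Ze_Z(H)\to g_Xe_X(H).$$
Here $g_Z$ and $g_X$ are diffeomorphisms of $Z$ and $X$. The set $H\subset W$ is any body in case (a), and any $(n-3)$-handlebody in case (b).

Let $C'$ be an extension of $g_Ze_Z(H)$ of index at most $r$. Lemma A.4 gives a diffeomorphism $h$ of $Z$ that fixes $e_Z(H)$ pointwise and satisfies $hg_Z^{-1}(C')=e_Z(H')$ for some $H'\subset W$. The body $H'$ is an extension of $H$ of index at most $r$, so it is again admissible. Replacing $(g_Z,H)$ by $(g_Zh^{-1},H')$ extends the given map to $C'$ within $\mathcal F$.

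The argument in $X$ is symmetric, so Lemma A.3 applies. ∎

### A.3. Proofs of the Theorems

We begin with Theorem 6, because its case $q=1$ is used in the other two proofs.

**Proof of Theorem 6.** If $\delta(Z,X)\le n-1-q$, there are exceptional sets of $\mathcal H^{n-q}$-measure zero. By Lemma 2, the set $Z\setminus N_Z$ has $q$-connected maps to $Z$ and to $X$. Hence $P_{q-1}Z\simeq P_{q-1}X$.

Conversely, such an equivalence provides $q$-connected maps $\alpha:Z\to B$ and $\beta:X\to B$ to a common space. Let $\mathcal F$ consist of the diffeomorphisms $\phi:C\to D$ between $q$-handlebodies in $Z$ and $X$ for which
$$\beta\circ\phi\simeq\alpha|_C\qquad\text{and}\qquad J_\phi:C\to GL_n(\mathbb R)\ \text{is homotopic to the constant } I.\tag{5}$$
We verify the hypotheses of Lemma A.3 with $r=s=q$. Since (5) is symmetric under inversion, it suffices to extend $\phi$ over an extension $C'$ of $C$ of index at most $q$.

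Let $\Delta$ be the core and put $Y=C\cup\Delta$. First extend $\phi$ to an embedding of a neighborhood of $C$. If $\Delta$ is empty, call this embedding $\psi$ and go to Step 4. Otherwise let $j=\dim\Delta\le q$.

*Step 1: the core.* As $\beta$ is $q$-connected, $\phi|_C$ extends to a continuous map $g:Y\to X$ with $\beta g\simeq\alpha|_Y$. By (4) and $j\le n-q-1$, we can deform $g$ relative to $C$ so that it maps $\Delta\setminus\partial\Delta$ into $X\setminus D$. Using a collar, we also arrange that $g=\phi$ near $\partial\Delta$. Since $2j<n$, general position allows us to make $g|_\Delta$ a smooth embedding. Then $g$ is injective on $Y$.

*Step 2: the Jacobian.* By (5) and homotopy extension, $J_\phi|_C$ extends to a map $A:Y\to GL_n(\mathbb R)$ that is homotopic to $I$ and equals $J_\phi$ near $\partial\Delta$.

Fix a frame of $\mathbb R^n$ along $\Delta$ whose first $j$ vectors are tangent to $\Delta$. Applying $A$ and $d(g|_\Delta)$ to these $j$ vectors gives two maps from $\Delta$ to the Stiefel manifold of $j$-frames in $\mathbb R^n$, and they agree near $\partial\Delta$. This manifold is $(n-j-1)$-connected and $j\le n-j-1$. The two maps are thus homotopic relative to a collar of $\partial\Delta$.

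Lift this homotopy to $GL_n(\mathbb R)$ and smooth the remaining columns. We may then assume that $A$ is smooth on $\Delta$ and agrees with $d(g|_\Delta)$ on tangent vectors.

*Step 3: thickening.* On a tubular neighborhood of $\Delta\setminus\partial\Delta$, consider the map $x+v\mapsto g(x)+A(x)v$, where $v\perp T_x\Delta$. At points of $\Delta$ near $\partial\Delta$, it has the same value and derivative as $\phi$. A partition of unity joins the two to a smooth map $\psi$ near $Y$ with $\psi|_Y=g$ and $J_\psi|_Y=A$. This map is a local diffeomorphism along the compact set $Y$ and is injective on $Y$. Hence it embeds a neighborhood of $Y$ into $X$.

*Step 4: extension.* With $\kappa_t$ from Lemma A.1 and $t$ large, $\phi':=\psi\circ\kappa_t$ embeds $C'$ and extends $\phi$. The flow preserves $Y$. Letting $t$ decrease to zero therefore gives homotopies $\phi'|_Y\simeq\psi|_Y$ and $J_{\phi'}|_Y\simeq J_\psi|_Y$. So (5) holds for $\phi'$ on $Y$. It then holds on $C'$, which deformation retracts onto $Y$. Thus $\phi'\in\mathcal F$.

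Lemma A.3 now gives an $\mathcal L$-diffeomorphism of type $(n-1-q,\,n-1-q)$. ∎

**Proof of Theorem 4.** If $a=b=n-1$, let $f_0$ be the map of type $(n-2,n-2)$ just constructed for $q=1$. Otherwise apply Lemma A.5(a) with $W=Z\setminus N_Z$, $r=n-1-a$ and $s=n-1-b$ to obtain a map $f_0$ of type $(a,b)$.

In both cases, one exceptional set of $f_0$ has dimension at most $n-2$. By Lemma 2, the open set $W_0\subseteq Z$ on which $f_0$ was constructed is connected. The volume forms
$$p_Z(z)\,dz\qquad\text{and}\qquad p_X(f_0(z))\,|\det J_{f_0}(z)|\,dz$$
on $W_0$ both have total volume one. By (R3), a diffeomorphism $g$ of $W_0$ pulls the second back to the first. Then $f=f_0\circ g$ has the same exceptional sets as $f_0$, and $p_f=p_X$.

For the last assertion, note that $\dim N\le c$ implies $\mathcal H^{\lfloor c\rfloor+1}(N)=0$. ∎

**Proof of Theorem 5.** Suppose a map of type $(a,b)$ exists. If $a=b=n-1$, let $W$ be a ball. Otherwise, Lemma 2 shows that $W=Z\setminus N_Z$ is a domain with the required embeddings.

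The converse is Lemma A.5(b) when $n\ge5$. For $n\le4$ we have $a,b\ge n-2$, and a map of type $(n-2,n-2)$ always exists. ∎

**Example A.6.** Let $n\ge4$, $k=\lfloor n/2\rfloor$ and $l=n-k$. Choose round spheres $S^k,S^l\subset\mathbb R^n$ that meet transversally in two points, and let $Z$ be an open regular neighborhood of their union. Let $X=X'\times\mathbb R$, where $X'\subset\mathbb R^{n-1}$ is an open regular neighborhood of a polyhedron $S^1\vee S^k\vee S^l$. Then $Z\simeq X$, so $\delta(Z,X)\le k$.

Suppose that $\delta(Z,X)<k$. By Lemma 2, some $W=Z\setminus N_Z$ has $l$-connected embeddings into $Z$ and $X$. Since $l\ge2$, its universal cover $\tilde W$ is an open subset of both universal covers $\tilde Z$ and $\tilde X$.

Both spheres can be deformed into $W$. Suitable lifts have intersection number $\pm1$ in $\tilde Z$, hence in $\tilde W$, hence in $\tilde X$. But any two compact cycles in $\tilde X=\tilde X'\times\mathbb R$ can be separated by a translation. Therefore $\delta(Z,X)=\lfloor n/2\rfloor$.

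## B. Flows with a Gaussian Base

We identify $S^n$ with $\mathbb R^n\cup\{\infty\}$ and use two further results.

**(R4)** (Wall, 1971.) Let $Y$ be a compact connected smooth $n$-manifold such that $\partial Y\to Y$ is $r$-connected, where $r\le n-4$. Then $Y$ is obtained from a collar of $\partial Y$ by attaching handles of index greater than $r$.

**(R5)** (Milnor, 1956.) There is a smooth manifold $\Sigma$ homeomorphic to $S^7$ whose invariant $\lambda(\Sigma)$ is non-zero. It bounds no compact oriented $8$-manifold whose first Pontryagin class and signature both vanish. Like every homotopy $7$-sphere, it embeds smoothly in $\mathbb R^9$ (Brieskorn, 1966).

### B.1. Arbitrary Targets

**Proof of Theorem 7.** Suppose (2) fails, and put $W=\mathbb R^n\setminus N_Z$. By Lemma 2, the inclusion $W\to\mathbb R^n$ is $(m+1)$-connected, so $\pi_m(W)=0$. By the same lemma, $\pi_m(W)\to\pi_m(X)$ is onto. This contradicts $\pi_m(X)\ne0$. Hence (2) holds, and the stated condition on $(a,b)$ is necessary. For $m=\infty$ the condition is automatic.

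For sufficiency, we may round $a$ and $b$ down to integers and use Theorem 5. If $a\ge n-m-1$, take $W=X$, whose inclusion into $\mathbb R^n$ is $m$-connected. If $b\ge n-m$, take a ball $W\subseteq X$. Its inclusion into $X$ is $(m-1)$-connected, and its inclusion into $\mathbb R^n$ is a homotopy equivalence. In both cases we obtain type $(a,b)$, and Theorem 4 adjusts the density. ∎

### B.2. Targets with Smooth Boundary

**Proof of Theorem 8.** Choose a Morse function on $\overline X$, ordered by index, with $\partial X$ as its top level. Let $C$ be a regular sublevel set containing exactly the critical points of index at most $n-3$. Let $N_X\subset X$ be the union of the ascending manifolds of the other critical points. These have dimension at most two. The gradient flow identifies $X\setminus N_X$ with $C$ together with an open external collar. Thus $X\setminus N_X$ is open and diffeomorphic to $\operatorname{int}C$.

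The inclusion $C\to\overline X$ is $(n-3)$-connected, so $C$ is $(m-1)$-connected. Put $Y=S^n\setminus\operatorname{int}C$. By (4), $Y$ is simply connected and $\partial Y$ is connected. If $m\ge2$, then $\partial Y$ is also simply connected, and
$$H_j(Y,\partial Y)\cong H_j(S^n,C)=0\qquad(j\le m).$$
Hence $\partial Y\to Y$ is $m$-connected in all cases.

By (R4), $Y$ has a Morse function with bottom level $\partial Y$ whose indices all exceed $m$. The union $S$ of its ascending manifolds has dimension at most $n-m-1$. As before, $S^n\setminus S$ is open and diffeomorphic to $\operatorname{int}C$. Rotate the sphere so that $\infty\in S$, and put $N_Z=S\setminus\{\infty\}$. Then $\mathbb R^n\setminus N_Z$ and $X\setminus N_X$ are connected and diffeomorphic, and (R3) adjusts the density. ∎

### B.3. Exceptional Sets below Dimension Two

**Lemma B.1.** *Suppose $f:\mathbb R^n\to X$ has exceptional sets with $\mathcal H^{a+1}(N_Z)=\mathcal H^2(N_X)=0$, where $a\in\{0,\dots,n-1\}$. Then every $(n-2)$-handlebody $C\subset X$ lies in the interior of a body $C'\subset X$ such that $\partial C'$ is diffeomorphic to the boundary of an $a$-handlebody $V\subset S^n$.*

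*Proof.* Repeated use of Lemma A.4(a) gives a diffeomorphism $h$ of $X$ that moves $C$ off $N_X$. Replacing $f$ by $h^{-1}f$, we may assume $C\cap N_X=\emptyset$. Let $K\subset\mathbb R^n\setminus N_Z$ be the body corresponding to $C$.

Choose a Morse function on $S^n\setminus\operatorname{int}K$ with bottom level $\partial K$, ordered by index. Let $K'$ consist of $K$ and the handles of index at most $n-1-a$. Then $V=S^n\setminus\operatorname{int}K'$ is an $a$-handlebody. Its interior meets every component of $S^n\setminus K$, since it contains all local maxima. After a diffeomorphism fixing $K$, we may thus assume $\infty\in\operatorname{int}V$.

By Lemma A.4(a) again, we can move $K'$ into $\mathbb R^n\setminus N_Z$ while fixing $K$. Let $C'$ be its image under $f$. ∎

**Proof of Theorem 9, parts 1 and 2.** We adapt the construction of Newman (1948). Let $P$ be a two-dimensional spine of the punctured Poincaré homology sphere. It is acyclic, and it has a finite cover $\hat P$ with fundamental group $\mathbb Z/2$. The classifying map $\hat P\to\mathbb{RP}^\infty$ is $2$-connected, so the generator of $H^1(\hat P;\mathbb F_2)$ has non-zero square.

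Let $L$ be either the $k$-fold product $P^k$ or $P^k\vee S^2$. By the Künneth formula, $L$ has the following property:

$(*)$ On some finite cover, a product of $2k$ classes in $H^1(\,\cdot\,;\mathbb F_2)$ is non-zero.

Since $n\ge4k+1$, we can embed $L$ as a polyhedron in $S^n$ with $\infty\in L$. Let $R$ be a compact smooth regular neighborhood of $L$, and put $X=S^n\setminus R$. The inclusion $\partial R\to R$ is $(n-2k-1)$-connected, hence $2k$-connected. So $\partial R$ is connected and also has property $(*)$.

As $L$ has codimension at least three, $X$ is simply connected. By Alexander duality, $X$ is contractible for $L=P^k$, and it has $m=n-3$ for $L=P^k\vee S^2$. In both cases Theorem 7 gives $\delta(\mathbb R^n,X)\le2$.

Suppose there are exceptional sets with $\dim N_X<2$ and $\dim N_Z<2k$. By (R4) with $r=1$, read from the other end, $\overline X$ is an $(n-2)$-handlebody. Let $C$ be $\overline X$ with an open boundary collar removed. Lemma B.1 with $a=2k-1$ gives bodies $C'$ and $V$.

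The hypersurface $\partial C'\cong\partial V$ lies in the collar and is homologous there to $\partial C$. Hence the collar projection $\partial V\to\partial R$ has degree one modulo two. The same is true after pulling back any finite cover of $\partial R$. By Poincaré duality, such maps are injective on $\mathbb F_2$-cohomology. Thus $\partial V$ has property $(*)$.

By (4), however, $\partial V\to V$ is $2$-connected. So the cover and its one-dimensional classes extend over $V$. Their product vanishes, because every cover of $V$ is homotopy equivalent to a complex of dimension at most $2k-1$. This contradiction shows that $\dim N_X<2$ forces $\dim N_Z\ge2k$.

Part 1 follows with $L=P^k$. For part 2, take $k=2$ and $L=P^2\vee S^2$, and consider exceptional sets of dimension at most two. The statement just proved gives $\dim N_X=2$, and (2) gives $\dim N_Z=2$. ∎

**Proof of Theorem 9, part 3.** Let $X_0\cong S^7\times\mathbb R^2$ be the complement of a line in $\mathbb R^9$. The identity on $X_0$ shows that $\delta(\mathbb R^9,X_0)\le1$, and (2) gives equality.

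Let $X_1$ be an open tubular neighborhood of the sphere $\Sigma\subset\mathbb R^9$ from (R5). The normal bundle is an oriented plane bundle and $H^2(\Sigma)=0$, so $X_1\cong\Sigma\times\mathbb R^2$. Hence $X_1$ is homeomorphic to $X_0$, and $\delta(\mathbb R^9,X_1)\le2$ by Theorem 7.

Suppose that $\delta(\mathbb R^9,X_1)<2$. Apply Lemma B.1 with $a=1$ to the $7$-handlebody $C=\Sigma\times D^2$. We obtain a body $C'$ whose boundary $T$ is diffeomorphic to the boundary of a $1$-handlebody. Each component of $T$ is therefore a standard $S^8$ or a connected sum of copies of $S^1\times S^7$. Put
$$E=X_1\setminus\operatorname{int}C,\qquad R=C'\setminus\operatorname{int}C,$$
and let $\theta:E\to\mathbb R/\mathbb Z$ be the angular coordinate of the factor $\mathbb R^2$.

Every class in $H^1(T;\mathbb Z)$ is dual to a disjoint union of suitably oriented parallel copies of the spheres $\{\mathrm{pt}\}\times S^7$. We can thus deform $\theta|_R$, relative to $\partial C$, to a smooth map $\theta'$ that has $0$ as a regular value, also on the boundary, and whose zero set in $T$ is such a union. Then $F=\theta'^{-1}(0)$ is a compact oriented $8$-manifold bounded by $\Sigma$ and standard $7$-spheres. As a two-sided hypersurface of $\mathbb R^9$, it has $p_1(F)=0$.

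We show that $F$ has signature zero, using the infinite cyclic cover as is customary in knot theory. Homology has rational coefficients, and a tilde denotes the cover defined by $\theta$. We have $H_4(\tilde E)=0$ because $\tilde E\simeq\Sigma$. We have $H_4(\tilde T)=0$ because $T$ is homotopy equivalent to a complex with cells of dimensions $0,1,7,8$ only. The Mayer–Vietoris sequence of $\tilde E$ cut along $\tilde T$ now gives $H_4(\tilde R)=0$.

Lift $\theta'$ to a real function on $\tilde R$. Its zero set is a copy of $F$ that divides $\tilde R$ into two parts $R_+$ and $R_-$. By Mayer–Vietoris,
$$H_4(F)\to H_4(R_+)\oplus H_4(R_-)$$
is onto. Hence $H_4(F)$ is the sum of the kernels of the two component maps.

The intersection form of $F$ vanishes on each kernel, since $F$ lies in the boundary of the oriented manifold $R_\pm$. A symmetric form whose underlying space is the sum of two isotropic subspaces has signature zero.

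Finally, cap off the standard boundary spheres of $F$ with discs. This changes neither the signature nor the vanishing of $p_1$, and the resulting manifold has boundary $\Sigma$. This contradicts (R5), so $\delta(\mathbb R^9,X_1)=2$. ∎
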